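\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper, total={6.25in, 8.75in}]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\cM}{{\cal M}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\Si}{\boldsymbol\Sigma}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\I}{{\bf I}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large The Minimax Rate of Sparse Covariance Estimation under an Arbitrary Pattern of Structural Zeros}
\end{center}
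\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In microbiome studies most taxa are absent from many subjects, and the number of subjects carrying a given pair of taxa varies widely. Known error bounds for sparse covariance matrices use only the smallest of these numbers. For Gaussian data with bounded spectrum, we determine the minimax spectral norm risk for every individual pattern of absences, up to constant factors, whenever that risk is below a constant multiple of $(\log d)^{-1/2}$, where $d$ is the number of taxa. The rate is given by a finite dimensional variational formula in the pairwise counts. It is attained by thresholds that change with the direction in which the matrix is evaluated. We evaluate the rate for nested patterns, and show that every entrywise thresholding estimator can lose a polynomial factor in the sparsity.
\end{abstract}
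\noindent{\bf Keywords:} Structural zeros, Missing data, Sparsity, Minimax rate, Spectral norm.

\section{Introduction}

Microbial surveys measure a large number $d$ of taxa on a modest number $n$ of subjects, and the dependence among taxa is summarized by a covariance matrix $\Si$. A taxon may be biologically absent from a subject. Kaul, Davidov and Peddada (2016) call this a structural zero, and model the taxa that are present as Gaussian with the corresponding submatrix of $\Si$. They assume that the rows of $\Si$ lie in an $\ell_q$ ball, $\sum_k|\si_{jk}|^q\le s$, and that every pair of taxa is present with average probability bounded away from zero. Their main covariance theorem states that thresholding then has spectral norm error $O(s(\log d/n)^{(1-q)/2})$. In practice some taxa are nearly universal and others are rare, and one would like to know what accuracy the pattern at hand permits.

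Earlier work falls into two groups. For complete data, thresholding was analysed by Bickel and Levina (2008) and Rothman, Levina and Zhu (2009). Cai and Zhou (2012) proved the above rate optimal under a bounded spectrum, when $d\ge n^{\beta}$ for some $\beta>1$ and the rate is $O(1/\log d)$. For incomplete data, Lounici (2014) and Pavez and Ortega (2021) give bounds in terms of effective rank, and Park, Wang and Lim (2021) give entrywise bounds under dependent missingness. The closest result is that of Cai and Zhang (2016). They allow any pattern, and show that adaptive thresholding attains the complete data rate with $n$ replaced by the smallest pairwise count $N_*$. Their lower bound concerns the worst pattern with a given $N_*$, and so leaves open the risk for a given pattern.

In this paper we find that risk, with no assumption on the shape of the pattern and no logarithmic gap between the bounds. The answer can be much smaller than the thresholding rate. For example, suppose that $q=0$, that $s$ rare taxa occur in only $N$ subjects, and that the other taxa are common. Under the conditions of Theorem \ref{sep}, the minimax rate is $s^{3/4}(\log d)^{1/4}/\sqrt N$, whereas entrywise thresholding cannot improve on $s\sqrt{\log d/N}$.

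Our results are information theoretic. The estimator uses $q$ and $s$, and we do not give a polynomial time algorithm for it. Like Cai and Zhou (2012), we bound the spectrum of $\Si$ and not just its diagonal. Precision matrices are not treated.

\section{Notations and Framework}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. We put $a\wedge b=\min(a,b)$, $0^0=0$ and $\cD=\{1,1/2,1/4,\ldots\}$. The letters $c,C$ denote positive constants that depend at most on $q$, and $\asymp$ means equality up to such constants. Throughout, $d\ge3$, $0\le q<1$ and $s\ge2$.

Let $A_i\subseteq\{1,\ldots,d\}$ be the set of taxa present in subject $i$. We condition on the pattern $A_1,\ldots,A_n$, which is arbitrary, and assume the following.
\begin{description}
\item[(A1)] The observed vectors are independent, and the $i$th has law $N(\boldsymbol\mu_{A_i},\Si_{A_iA_i})$, with $\boldsymbol\mu$ unknown.
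\item[(A2)] $\Si$ belongs to $\cM=\big\{\Si:\ 0\preceq\Si\preceq\I,\ \max_j\sum_{k\ne j}|\si_{jk}|^q\le s\big\}$.
\end{description}
Any other known bound on $\|\Si\|$ reduces to this one by scaling. Define
\[
N_{jk}=\max\big(1,\#\{i:j,k\in A_i\}\big),\qquad N_*=\min_{j\ne k}N_{jk},\qquad
\cR^2=\inf_{\bf B}\sup_{\boldsymbol\mu,\ \Si\in\cM}E\|{\bf B}-\Si\|^2,
\]
where the infimum runs over all estimators.

\section{Estimation of the Covariance Matrix}

\subsection{The Minimax Rate}

Let $D(p,y)=\log\{1+p^2(e^y-1)\}$. A {\it plan} consists of numbers $\ep_k\in(0,1]$, $p_{jk}\in[0,1]$ and $a_{jk}\ge0$, with $p_{jj}=0$, such that for every row $j$ and every column $k$,
\begin{equation}\label{plan}
\sum_l\ep_lp_{jl}(a_{jl}\wedge1)^q\le s,\qquad
\sum_lp_{lk}(a_{lk}\wedge1)^q\le s,\qquad
\sum_lD(p_{lk},N_{lk}a_{lk}^2)\le\log\frac e{\ep_k}.
\end{equation}
No symmetry is required. The {\it value} of the plan is the spectral norm of $[\sqrt{\ep_k}\,p_{jk}a_{jk}]$. A plan describes a random perturbation of $\Si$. Column $k$ is active with probability $\ep_k$, and its $j$th entry then equals $a_{jk}$ with probability $p_{jk}$. The first two constraints keep the perturbation sparse, and the third makes an active column hard to detect.

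Let $N_{(1)}\le\cdots\le N_{(d)}$ be the ordered values of $\min_{j\ne k}N_{jk}$, $1\le k\le d$. Put
\[
\Psi=\sup\{\mbox{values of plans}\},\qquad
\Lambda=\max_{m}\sqrt{\frac{\log(m+1)}{N_{(m)}}},\qquad \Phi=\Psi+\Lambda.
\]

\begin{thm}\label{main}
Assume {\bf (A1)} and {\bf (A2)}. There are constants $c_0,c,C$, depending only on $q$, such that the following hold for every pattern.

\noindent{\rm(i)} $\cR\ge c\min\{\Phi,(\log d)^{-1/2}\}$.

\noindent{\rm(ii)} If $\Phi\le c_0(\log d)^{-1/2}$, the estimator $\tilde\Si$ of Section \ref{estim} satisfies $E\|\tilde\Si-\Si\|^2\le C\Phi^2$ and
\[
P\big(\|\tilde\Si-\Si\|>C\sqrt t\,\Phi\big)\le C\exp(-tN_*\Phi^2)+2d^{-2},\qquad t=1,2,\ldots
\]
In particular, $\cR\asymp\Phi$ whenever $\Phi\le c_0(\log d)^{-1/2}$.
\end{thm}
For larger $\Phi$ we obtain only $c(\log d)^{-1/2}\le\cR\le1$. The next lemma relates $\Phi$ to familiar quantities.

\begin{lem}\label{basic}
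{\rm(i)} $N_*\Psi^2\ge1$.
{\rm(ii)} Multiplying all $N_{jk}$ by $t\ge1$ multiplies $\Psi$ by a factor in $[t^{-1/2},1]$, and $\Psi\to0$ as $t\to\infty$.
{\rm(iii)} If $N_*\ge4\log(ed)$, then $\Phi\le Cs(\log d/N_*)^{(1-q)/2}$.
{\rm(iv)} If $s\ge d$, then $\Psi^2=\max_j\sum_{k\ne j}N_{jk}^{-1}$.
\end{lem}

By (iii), $\Phi$ is never of larger order than the thresholding rate. By (iv), without sparsity $\Phi$ takes the form found by Lata{\l}a, van Handel and Youssef (2018) for the expected norm of a Gaussian matrix with independent entries. Their theorem is not used in our proofs.

\begin{rem}\rm
Suppose the $A_i$ are independent and random, as in Kaul et al.\ (2016), and the expected counts are all at least $C\log d$. By Chernoff's inequality, with probability at least $1-d^{-2}$ all counts are within a factor two of their expectations. By Lemma \ref{basic}(ii) and monotonicity, $\Phi$ may then be computed from the expected counts.

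The guarantee of that paper on its larger class can also be retained. Let $\Delta$ be its error bound, and return the thresholding estimator whenever $\tilde\Si$ is farther than $2\Delta$ from it. On the event where that bound holds, the resulting error is at most $\min\{3\Delta,\|\tilde\Si-\Si\|\}$.
\end{rem}

\subsection{The Estimator}\label{estim}

We estimate $u^T\Si u$ separately for many vectors $u$, and then fit one matrix to all these estimates, a device also used by Catoni and Giulini (2017). The threshold for entry $(j,k)$ depends on the ratio $|u_j/u_k|$. It may lie below the universal level, as in Deshpande and Montanari (2016) and Collier, Comminges and Tsybakov (2017). The constants $c_1,C_1,C_2,C_3,C_4,c_0$ below are fixed in the Appendix, in this order.

Split the subjects into two halves so that, for all $j,k$, each half has at least $N_{jk}/3$ subjects carrying both taxa. A random split does this with positive probability, by Hoeffding's inequality and $N_*\ge\Phi^{-2}\ge c_0^{-2}\log d$. In each half compute the unbiased sample covariance of taxa $j$ and $k$ from the subjects carrying both. Call the results $\hat\si'_{jk}$ and $\hat\si''_{jk}$.

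Fix an integer $t\ge1$ and put
\[
R=C_1\sqrt t\,\Phi,\quad \nu_{jk}=N_{jk}/t,\quad M_{jk}=R^2\nu_{jk},\quad M_k=\min_{j\ne k}M_{jk},\quad M_*=\min_kM_k,
\]
and $\kappa=1/(1-q)$. For $C_1\ge2$ we have $M_*\ge4$ and $\sum_ke^{-M_k}\le1$. For $j\ne k$ and arguments $w,y,\gamma>0$ define
\begin{equation}\label{par}
r=\max\Big(\frac wy,\frac yw\Big)^{1/2},\quad
\la=\Big(\frac{rR}s\Big)^{\kappa},\quad
\alpha=\frac{\gamma}{R\nu_{jk}}\sqrt{\frac wy},\quad
\pi=\begin{cases}1,&\la\le\alpha,\\ e^{-c_1\nu_{jk}\la^2},&\la>\alpha.\end{cases}
\end{equation}

A {\it profile} $\om$ is a set $S$ of taxa together with, for each $k\in S$, a weight $w_k\in\cD$, a scale $\beta_k\in\cD$ and a sign $z_k\in\{0,\pm1\}$, such that
\[
\sum_{k\in S}w_k\le4,\qquad \beta_k\le\min(w_k,8/M_*).
\]
It represents the vector with $u_k=z_k\sqrt{w_k}$ on $S$ and $u_k=0$ elsewhere. Its restriction to $\{k:\beta_k\ge\beta\}$ is denoted $\om_\beta$. An unordered pair $\{j,k\}\subseteq S$ belongs to {\it layer} $\beta=\beta_j\wedge\beta_k$. For this pair we evaluate (\ref{par}) at $(w_j,w_k,w_k/\beta)$, which gives values symmetric in $j$ and $k$, and we put
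\begin{equation}\label{load}
\ell=\frac{w_jw_k}{\beta M_{jk}}=\frac{\sqrt{w_jw_k}\,\alpha}{R}=\beta\nu_{jk}\alpha^2 .
\end{equation}
The following deterministic statement is the key to the upper bound.

\begin{lem}\label{key}
There are functions $h_\beta(\om_\beta)\in[0,\infty]$, $\beta\in\cD$, with $\sum_{\om_\beta}e^{-h_\beta(\om_\beta)}\le1$ for each $\beta$, that have the following property. For every unit vector $x$ there are a set $S$, weights and scales such that $w_k\ge x_k^2$ on $S$, $\sum_{k\notin S}x_k^2\le1/32$, and every choice of signs gives a profile with
\begin{equation}\label{reg}
\sum_{\{j,k\}\subseteq S}\pi\ell\le4,\qquad \sum_{\beta\in\cD}\beta\,h_\beta(\om_\beta)\le C_2.
\end{equation}
\end{lem}
The first sum in (\ref{reg}) controls variances, and the second is the price of a union bound. Naming each taxon of $S$ separately would cost $\log d$ per taxon. The proof avoids this by listing the taxa in random order, so that those already listed predict the rest. The functions $h_\beta$ play the role of a majorizing measure (Talagrand, 2021). Describing a set through a small subset is the idea behind Maurey's empirical method and graph containers (see Samotij, 2015).

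Call a pair {\it free} if $\la\le\max(\alpha,\nu_{jk}^{-1/2})$, and {\it tested} if it is not free and $\la\le1$. Let $H(\om)$ be the set of pairs with $z_jz_k\ne0$ that are either free, or tested with $|\hat\si'_{jk}|>\la$. A set $H$ of pairs is {\it thin} if
\[
\max_j\sum_{k:\{j,k\}\in H}M_{jk}^{-1}\le C_3 .
\]
A profile is {\it admissible} if it satisfies (\ref{reg}) and $H(\om)$ is thin.

If $R>1$, let $\cC_t=\cM$. Otherwise let $\cC_t$ be the set of ${\bf B}\in\cM$ with $\max_k|b_{kk}-\hat\si''_{kk}|\le R$ and
\begin{equation}\label{slab}
\Big|\sum_{j<k}u_ju_kb_{jk}-\sum_{\{j,k\}\in H(\om)}u_ju_k\hat\si''_{jk}\Big|\le C_4R\qquad\mbox{for all admissible }\om .
\end{equation}
Let $\hat t$ be the least positive integer with $\bigcap_{t\ge\hat t}\cC_t\ne\emptyset$. The estimator $\tilde\Si$ is the lexicographically first element of this compact set.

\section{Application to Nested Microbial Communities}

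A pattern is nested if the taxa can be ordered so that a subject carrying a taxon also carries all commoner ones. Then $N_{jk}=n_{j\wedge k}$, where $n_1\le\cdots\le n_d$ are the numbers of carriers. Put
\[
F(m)=s\log d+s^2\log\Big(1+\frac{\sqrt{m\log d}}s\Big).
\]

\begin{thm}\label{nest}
Let the pattern be nested, $q=0$, $s\le d^{1/3}$, and $n_1\ge Cs^2\log^2d$ with $C$ large enough. For any integers $0=m_0<m_1<\cdots<m_l=d$,
\[
c\max_m\sqrt{F(m)/n_m}\ \le\ \cR\ \le\ C\sum_{i=1}^l\sqrt{F(m_i)/n_{m_{i-1}+1}}.
\]
\end{thm}
If $m$ rare taxa occur in $N$ subjects and the others occur in all $n$, the two sides agree:
\begin{equation}\label{two}
\cR^2\asymp\frac{s\log d+s^2\log(1+\sqrt{m\log d}/s)}{N}+\frac{s^2\log d}{n}.
\end{equation}

Call an estimator {\it entrywise} if its $(j,k)$ entry depends only on the data for taxa $j$ and $k$. With nonrandom tuning constants, the estimators of Kaul et al.\ (2016) and of Cai and Zhang (2016) are entrywise.

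\begin{thm}\label{sep}
In the setting of (\ref{two}), let $m=s\ge\log d$ and $n\ge N\sqrt{s\log d}$. Then $\cR^2\asymp s^{3/2}\sqrt{\log d}/N$, while every entrywise estimator ${\bf B}$ has $\sup_{\cM}E\|{\bf B}-\Si\|^2\ge cs^2\log d/N$.
\end{thm}

\section{Appendix}

Besides the inequalities of Bernstein and Chernoff, we use the following standard facts. Part (i) is due to Anderson (1955). For (ii) see Boucheron, Lugosi and Massart (2013), and for (iii) see Tropp (2015, Theorem 5.1.1). Part (iv) is a Gaussian integral, immediate from Mehler's formula.

\begin{lem}\label{std}
Let $Y$ be a centered Gaussian vector with covariance $\preceq\I$.

\noindent{\rm(i)} A symmetric convex set has at least as much probability under the law of $Y$ as under $N(0,\I)$.

\noindent{\rm(ii)} If $g$ is $1$-Lipschitz, then $P(g(Y)>Eg(Y)+\sqrt{2x})\le e^{-x}$. If $P(Y\in A)\ge1/2$, then $P({\rm dist}(Y,A)>\sqrt{2x})\le e^{-x}$.

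\noindent{\rm(iii)} Independent $d\times d$ matrices $0\preceq Z_k\preceq L\I$ satisfy $E\|\sum Z_k\|\le2\|\sum EZ_k\|+L\log d$.

\noindent{\rm(iv)} Let $\cL_\vartheta$ be the likelihood ratio, against $\vartheta=0$, of the centered Gaussian law with covariance $\left(\begin{smallmatrix}\Gamma&\vartheta\\ \vartheta^T&1\end{smallmatrix}\right)\succ0$. Then $E_0\cL_\vartheta\cL_{\vartheta'}=(1-\vartheta^T\Gamma^{-1}\vartheta')^{-1}$.
\end{lem}

\subsection{Properties of plans}

The function $D$ increases in both arguments, and $D(p,\cdot)$ is convex and vanishes at zero. For $t\ge1$,
\begin{equation}\label{D}
D(p,y/t)\le D(p,y)/t,\qquad p^2y\le D(p,y),\qquad y\le D(p,y)+2\log(1/p).
\end{equation}
We always take $p_{jk}=0$ when $a_{jk}=0$. For a nonzero entry put $y_{jk}=\log\{e/(\ep_kp_{jk}^2)\}\ge1$. Then
\begin{equation}\label{entry}
N_{jk}a_{jk}^2\le y_{jk},\qquad \ep_kp_{jk}^2a_{jk}^2\le y_{jk}e^{1-y_{jk}}/N_{jk}\le1/N_{jk}.
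\end{equation}
Hence the entries with $y_{jk}>L_0:=4\log(ed)$ and $N_{jk}\ge N$ form a matrix of norm at most $N^{-1/2}$. Next, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_ju_jp_{jk}a_{jk}\Big)^2\le\sum_ju_j^2p_{jk}(a_{jk}\wedge1)^q\ \sum_jp_{jk}a_{jk}^2(a_{jk}\wedge1)^{-q}.
\]
Multiplying by $\ep_k$ and summing over $k$, we get
\begin{equation}\label{cs}
(\mbox{value})^2\le s\max_k\sum_jp_{jk}a_{jk}^2(a_{jk}\wedge1)^{-q}.
\end{equation}
Finally, consider plans supported on one row $j$, with $p_{jk}=1$. They show that for $x_k\in[0,1]$ and $a_k\ge0$,
\begin{equation}\label{row}
\sum_{k\ne j}x_k(a_k\wedge1)^q\le s\quad\Longrightarrow\quad\sum_{k\ne j}x_k\min\Big\{a_k^2,\frac{\log(e/x_k)}{N_{jk}}\Big\}\le\Psi^2 .
\end{equation}

\pf{Lemma \ref{basic}} Part (i) and the lower bound in (iv) follow from (\ref{row}). For (ii), replace $a$ by $a/\sqrt t$, and use (\ref{entry}) for the limit. For (iii), delete the entries with $y_{jk}>L_0$. The others have $a_{jk}^2\le L_0/N_*\le1$, and (\ref{cs}) applies. Also $\Lambda^2\le L_0/N_*$. For the upper bound in (iv), (\ref{D}) and $\ep\log(e/\ep)\le1$ give $\ep_k(\sum_ju_jp_{jk}a_{jk})^2\le\sum_{j\ne k}u_j^2/N_{jk}$. \eop

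\subsection{Proof of Lemma \ref{key}}

With the notation (\ref{par}), put
\[
f_{jk}(w,y,\gamma)=\pi\,\frac{\gamma w}{yM_{jk}},\qquad \bar f_{jk}(w,y,\gamma)=\sqrt\pi\,\frac{\gamma w}{yM_{jk}}.
\]
Both increase with $\gamma$, and $f\le\bar f$. We need two preliminary results. The first turns the definition of $\Psi$ into a bound on sums of the $\bar f_{jk}$.

\begin{lem}\label{dual}
Let $0<\theta\le1/2$ and $C_1\ge C/\theta$, with $C$ large enough. For positive $w_1,\ldots,w_d$ with sum at most $4$, there are a set $J$ and numbers $v_k>0$ such that $\sum_{j\in J}w_j+e\sum_kv_k\le1/32$ and, for every $k$,
\[
\sum_{j\notin J,\ j\ne k}\bar f_{jk}(w_j,y,\gamma)\le\theta\qquad\mbox{whenever }\gamma\ge1\mbox{ and }v_ke^\gamma\le y\le1 .
\]
\end{lem}

\pf{Lemma \ref{dual}} We build a plan for the counts $\nu_{jk}$, one column at a time. Row $j$ is {\it open} while its cost so far, $\sum_k\ep_kp_{jk}(a_{jk}\wedge1)^q$, is at most $s$.

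At step $k$, consider the pairs $(y,\gamma)$ with $y\le1\le\gamma$ for which the sum of $\bar f_{jk}(w_j,y,\gamma)$ over open $j\ne k$ exceeds $\theta$. If there are none, leave the column empty and put $v_k=1/(200d)$. Otherwise choose one for which $ye^{-\gamma}$ exceeds half its supremum, and put $y_k=y$, $\ep_k=e^{-\gamma}$ and $v_k=2\ep_ky_k$. Let $J$ be the set of rows that are not open at the end. Rows never reopen, so the displayed conclusion holds.

It remains to specify the column and to bound the sums. There is a set $A$ of open rows for which $F_k:=\sum_{j\in A}\bar f_{jk}>\theta$ and either $F_k\le1$ or $|A|=1$. For $j\in A$ put
\[
a_j=\max(\la,\alpha,\nu_{jk}^{-1/2}),\qquad p_{jk}=\sqrt\pi\,\alpha/a_j\le1,
\]
and let $p_{jk}=0$ for $j\notin A$. Then
\begin{equation}\label{three}
\sqrt{w_j}\,p_{jk}a_j=R\sqrt y\,\bar f_{jk},\quad
\max(w_j,y)\,p_{jk}a_j^q\le sy\bar f_{jk},\quad
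D\Big(p_{jk},\frac{c_1}2\nu_{jk}a_j^2\Big)\le2\gamma\bar f_{jk}.
\end{equation}
The first relation is the definition of $\bar f$. The second follows from $a_j^{q-1}\le\la^{q-1}=s/(rR)$. For the third, note that $\gamma\bar f_{jk}=\sqrt\pi\,\nu_{jk}\alpha^2$ and $c_1\le1$. If $a_j=\alpha$, then $p_{jk}=\pi=1$ and the claim is clear. Otherwise use $D(p,x)\le p^2e^x$, $a_j^{-2}\le\nu_{jk}$ and $\sqrt\pi\exp(c_1\nu_{jk}a_j^2/2)\le2$.

Set $a_{jk}^2=c_1a_j^2/\{4\max(1,F_k)\}$. By (\ref{D}) and (\ref{three}), the third constraint in (\ref{plan}) holds. The second holds by (\ref{three}) if $F_k\le1$, and trivially if $|A|=1$. Each step therefore adds at most $s$ to the cost of a row, and all final costs are at most $2s$. Halving $p$ gives a plan, whose value is at most $\sqrt t\,\Psi\le R/C_1$ by Lemma \ref{basic}(ii).

Let $T=\sum_k\ep_ky_kF_k$, summed over nonempty columns. By (\ref{three}),
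\[
\frac{c_1\theta}4R^2T\le\sum_k\ep_k\Big(\sum_j\sqrt{w_j}\,p_{jk}a_{jk}\Big)^2\le\frac{16R^2}{C_1^2},\qquad s\sum_{j\in J}w_j\le sT .
\]
Since $\sum_kv_k\le2T/\theta+1/200$, the lemma follows. \eop

Put $\eta=1/(4\kappa)$, $\la_0=(R/s)^\kappa$ and $\tau_0=\la_0/R$. For $L\ge1$ and $0<\tau\le1/L$ define
\begin{equation}\label{K}
\chi=\max\Big\{\tau L,\ \frac\tau{\tau_0}\wedge\frac{\tau_0}\tau\Big\}\le1,\qquad K=\frac{\chi^{2\eta}}\tau\ge L .
\end{equation}

\begin{lem}\label{edge}
Let $r,\la,\alpha,\pi$ be evaluated at $(w_j,w,L)$. Let $\gamma\ge K$, $\zeta^2=\min(1,\tau\gamma r^{-2\eta})$ and $x=\pi/(\tau M_{jk})$. If $\gamma x>1$, then
\[
x\le C\bar f_{jk}(w_j,w,\gamma)+r^{-2\eta}\bar f_{jk}(w_j,\zeta^2w_j,\gamma),
\]
where $C$ depends only on $c_1$.
\end{lem}

\pf{Lemma \ref{edge}} Drop the indices $j,k$ from $\nu$ and $M$, and let primes denote evaluation at $(w_j,\zeta^2w_j,\gamma)$. We have
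\[
\la'=\la(r\zeta)^{-\kappa}=\la_0\zeta^{-\kappa},\qquad\alpha'=\frac{\gamma}{\zeta R\nu},\qquad\zeta\ge(\chi/r)^\eta .
\]
The last term in the claim is at least $\pi'/(\tau M)$. So we may assume $\pi'<\pi$, which forces $\la'>\alpha'$.

If $\la\le\alpha$, then $\la\le rL/(R\nu)$. Using $r\zeta\ge\chi^\eta$ and $\gamma/L\ge\chi^{2\eta-1}\ge\chi^{-1/2}$, we would get
\[
\la'\le\frac{L(r\zeta)^{1-\kappa}}{\zeta R\nu}\le\frac{L\chi^{-1/4}}{\zeta R\nu}\le\alpha',
\]
a contradiction. Hence $\pi=e^{-c_1\nu\la^2}$. Now $\pi'<\pi$ gives $r\zeta<1$, and so $r\chi<1$.

Let $m=\nu\la_0^2$. From $\gamma>1/x\ge\tau M$ we get $\alpha'\ge\la_0\tau/(\tau_0\zeta)$. From $\gamma\ge\zeta^2/\tau$ we get $\alpha'\ge\la_0\zeta\tau_0/(\tau m)$. Comparing both with $\alpha'<\la_0\zeta^{-\kappa}$,
\[
\chi\ge\frac\tau{\tau_0}\wedge\frac{\tau_0}\tau\ge\frac{\zeta^{2\kappa}}{\max(1,m)}\ge\frac{(\chi/r)^{1/2}}{\max(1,m)}.
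\]
Since $r\chi<1$, it follows that $m>1$ and $\tau\gamma\ge\chi\ge1/(rm^2)$. Also $\nu\la^2\ge mr^2$, so $\sqrt\pi\le C/(m^2r^4)$. Therefore
\[
\bar f_{jk}(w_j,w,\gamma)\ge\frac{\sqrt\pi\,\gamma}{r^2M}\ge\frac{\sqrt\pi}{m^2r^3\tau M}\ge\frac xC .
\]
\eop

\pf{Lemma \ref{key}} Let $\theta$ be a small multiple of $\eta$, specified in Step 4, and take $C_1$ at least as large as Lemma \ref{dual} requires.

\step{Step 1: the functions $h_\beta$} We describe a random selection process that does not depend on $x$. It runs through the levels $b=1/2,1/4,\ldots$. Within level $b$ it runs through the rounds $\tau=b/16,b/8,\ldots,1/2$. In round $(b,\tau)$ it considers all triples $(k,w,z)$ with $w\in\cD$, $z\in\{0,\pm1\}$ and $1\le L:=w/b\le1/(2\tau)$. The {\it score} of such a triple is
\[
G=\sum f_{jk}(w_j,w,L)/t_j .
\]
The sum is over the triples $(j,w_j,z_j)$ with $j\ne k$ that were selected in earlier rounds. Here $t_j=1$ if the selection was at an earlier level, and $t_j=\min(1,\tau w_j/b)$ otherwise. Given the past, the triples are selected independently with probabilities $o/(1+o)$, where
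\[
o=\tau^3e^{-2K}\,{\bf 1}[G\ge1/2]+\tau e^{-M_k}\le1
\]
and $K$ is given by (\ref{K}). A triple selected at level $b$ receives the scale $2b$.

Let $e^{-h_\beta(\om_\beta)}$ be the probability that the selected triples of scale at least $\beta$ form exactly $\om_\beta$. These probabilities sum to at most one. For a history of the process that produces $\om$, define the cost of level $b$ by
\[
Q_b=\sum_{\rm selected}\log(1/o)+\sum_{\rm considered}o,
\]
where both sums extend over all rounds of that level. Then $h_\beta\le\sum_{2b\ge\beta}Q_b$, so
\begin{equation}\label{cost}
\sum_\beta\beta h_\beta(\om_\beta)\le4\sum_bbQ_b .
\end{equation}
The costs do not depend on the signs.

\step{Step 2: weights and scales} Given $x$, let $w_k$ be the least element of $\cD$ that is at least $\max(x_k^2,1/d)$. Then $\sum_kw_k\le4$. Apply Lemma \ref{dual} and put $S=\{k\notin J:w_k\ge ev_k\}$. The weight outside $S$ is at most $1/32$.

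For $b\in\cD$, let $V_b$ be the largest set $V\subseteq S$ in which every $k$ satisfies
\begin{equation}\label{core}
w_k\ge bM_k\qquad\mbox{or}\qquad\sum_{j\in V,\ j\ne k}f_{jk}(w_j,w_k,w_k/b)\ge1 .
\end{equation}
It exists because this property is preserved by unions. The sets $V_b$ increase to $S$ as $b$ decreases. If $k\in V_b$, then $b\le4/M_*$ by (\ref{core}). Moreover $w_k\ge2b$, since for $w_k\le b$ the first alternative fails and the sum is at most $\theta$ by Lemma \ref{dual} with $\gamma=1$. Put
\[
b_k=\max\{b:k\in V_b\},\qquad \beta_k=2b_k,\qquad L_k=w_k/b_k .
\]
With any signs, this defines a profile.

Fix $\beta$. Starting from $V=S$, repeatedly delete a taxon that violates (\ref{core}) with $b=\beta$. The procedure ends at $V_\beta$. Every pair in layer $\beta$ loses a member, and the member $k$ deleted first has $\beta_k=\beta$. Since $\pi\ell=w_kf_{jk}(w_j,w_k,w_k/\beta)$, the pairs charged to $k$ in this way contribute at most $w_k$. Summing over $\beta$ gives the first part of (\ref{reg}).

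\step{Step 3: cost of the selected triples} For $k\in S$ draw independent $\tau_k\in\cD$ with $P(\tau_k=\tau)=\tau L_k$ for $\tau\le1/(2L_k)$. Then $P(\tau_k<\tau)=\min(1,\tau L_k)$. Schedule $k$ for selection in round $(b_k,\tau_k)$, and define scores and costs by the formulas of Step 1, allowing all small $\tau\in\cD$. With probability at least $1-\sum_kw_k/16\ge3/4$, every $\tau_k$ is at least $b_k/16$, and the schedule is a possible history. By (\ref{cost}) it suffices to show that $E\sum_bbQ_b\le C$.

The triple of $k$ costs at most $3\log(1/\tau_k)+2K+M_k{\bf 1}[G<1/2]$. The first two terms have expectation at most
\[
\sum_{\tau\le1/(2L_k)}\big\{3\tau L_k\log(1/\tau)+2L_k\chi^{2\eta}\big\}\le CL_k/\eta .
\]
If $w_k\ge b_kM_k$, the third term is at most $L_k$. Otherwise, given $\tau_k=\tau$, the score is a sum of independent nonnegative terms with mean at least one, by (\ref{core}). Its nonconstant terms are at most $1/(\tau M_k)$. Chernoff's inequality gives $P(G<1/2)\le e^{-\tau M_k/8}$, and $\sum_\tau\tau L_kM_ke^{-\tau M_k/8}\le CL_k$. So the selected triples contribute at most $C\sum_kb_kL_k\le4C$ to $E\sum_bbQ_b$.

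\step{Step 4: cost of the considered triples} Fix a round $(b,\tau)$ and any triple $(k,w,z)$ considered in it. Its score is $G=\sum_{j\in V_b\setminus\{k\}}x_jB_j$, where $x_j=f_{jk}(w_j,w,L)/t_j$ and the $B_j$ are independent Bernoulli$(t_j)$. Let $\gamma=\log(\tau b/v_k)$, and suppose first that $\gamma\ge K$.

If $t_j=1$ or $\gamma x_j\le1$, then $\log Ee^{6\gamma x_jB_j}\le e^6\gamma t_jx_j\le e^6\gamma\bar f_{jk}(w_j,w,\gamma)$. Otherwise $x_j=\pi/(\tau M_{jk})$, the logarithm is at most $6\gamma x_j$, and Lemma \ref{edge} applies. Thus
\[
\log Ee^{6\gamma G}\le C\gamma\sum_{j\in V_b\setminus\{k\}}\big\{\bar f_{jk}(w_j,w,\gamma)+r^{-2\eta}\bar f_{jk}(w_j,\zeta^2w_j,\gamma)\big\}.
\]
Both $w$ and $\zeta^2w_j$ lie between $\tau b=v_ke^\gamma$ and $1$. For the latter, note that $w_jr^{-2\eta}\ge w\ge b$ if $w_j\ge w$, while $r^2\le L\le\gamma$ if $b\le w_j<w$.

The numbers $r$ and $\zeta$ depend on $j$ only through $w_j$. We apply Lemma \ref{dual} once to the first terms, and once for each value of $w_j$ to the second terms. This gives
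\[
\log Ee^{6\gamma G}\le C\gamma\theta\Big(1+\sum_{i\in\mathbb Z}2^{-\eta|i|}\Big)\le\gamma,
\]
where the last inequality fixes $\theta$. Hence $P(G\ge1/2)\le e^{-2\gamma}=v_k^2/(\tau b)^2$.

If instead $\gamma<K$, then $\tau e^{-K}<v_k/b$. In both cases,
\[
Eo\le\tau\big\{\min(1,v_k^2/b^2)+e^{-M_k}\big\}.
\]
The sum of $\tau$ over all allowed $(\tau,L,z)$ is at most $6$. So the considered triples contribute at most
\[
6\sum_k\sum_bb\big\{\min(1,v_k^2/b^2)+e^{-M_k}\big\}\le C\sum_k(v_k+e^{-M_k})\le C .
\]
This proves the second part of (\ref{reg}) and fixes $C_2$. \eop

\subsection{The upper bound}

Consider one half of the sample and write $\xi_{jk}=\hat\si_{jk}-\si_{jk}$. By (A1) we may represent
\[
\hat\si_{jk}=Y_j^TP_{jk}Y_k/{\rm tr}P_{jk}.
\]
Here $Y_1,\ldots,Y_d$ are the columns of a matrix $Y$ with independent $N(0,\Si)$ rows, and $P_{jk}=P_{kj}$ is an orthogonal projection with $N_{jk}/4\le{\rm tr}P_{jk}\le N_{jk}$.

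Bernstein's inequality gives $P(|\xi_{jk}|>x)\le2e^{-cN_{jk}\min(x,x^2)}$. Hence there is an absolute constant $c_1\in(0,1]$ with
\begin{equation}\label{mom}
E\,\nu_{jk}(|\xi_{jk}|-\la/4)_+^2\le Ce^{-c_1\nu_{jk}\la^2},\qquad0\le\la\le1 .
\end{equation}
A Gaussian quadratic form with symmetric matrix $B$ and covariance $\preceq\I$ has variance at most $2\|B\|_F^2$. Therefore
\begin{equation}\label{var}
E\Big(\sum_{j<k}x_{jk}\xi_{jk}\Big)^2\le4\sum_{j<k}x_{jk}^2/N_{jk}.
\end{equation}
Put $\rho=C_3C_1^2\Phi^2$. A thin set has $\sum_kN_{jk}^{-1}\le\rho$ in each row. We choose $c_0$ so small that $\rho\le1/\log d$.

\begin{lem}\label{conc}
There is an event $\cK$, not depending on $t$, with $P(\cK)\ge1-e^{-2/\rho}$ and the following property. Let $g\ge0$ be a maximum of finitely many functions of $\xi$, each $1$-Lipschitz for the seminorm $(\sum_H\nu_{jk}\xi_{jk}^2)^{1/2}$ of some thin set $H$. Then, with an absolute constant $C$,
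\[
P\big(\cK\cap\{g^2>C(Eg^2+x)\}\big)\le e^{-tx},\qquad x>0 .
\]
\end{lem}

\pf{Lemma \ref{conc}} Put $W_j(y)=\sum_ky_kP_{jk}Y_k$. Let $\cK$ be the symmetric convex set of matrices $Y$ such that
\begin{equation}\label{rip}
\|W_j(y)\|\le2\Big(\sum_kN_{jk}y_k^2\Big)^{1/2}+8\sqrt{12/\rho}\,\sum_k|y_k|\qquad\mbox{for all }j\mbox{ and }y .
\end{equation}
To bound $P(\cK)$ we may assume that $Y$ has independent standard normal entries, by Lemma \ref{std}(i).

Consider a vector $y$ whose nonzero moduli are powers of two, the smallest being $1$. Put $h(y)=\sum_{y_k\ne0}(1+\log_2|y_k|)$, and obtain $y^+$ by deleting the entries of modulus $1$. Given the columns in the support of $y^+$, $\|W_j(y)\|$ is $\sqrt{h(y)}$-Lipschitz in the others. So, except with probability $e^{-6h(y)/\rho}$,
\[
\|W_j(y)\|\le\Big(\|W_j(y^+)\|^2+\sum_{|y_k|=1}N_{jk}\Big)^{1/2}+\sqrt{12/\rho}\;h(y).
\]
Summed over $j$ and $y$, these probabilities are at most $3d^2e^{-6/\rho}\le e^{-2/\rho}$.

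Now let the nonzero moduli of $y$ be arbitrary integer powers of two. For each modulus $b$ that occurs, apply the last display to $(y_k{\bf 1}[|y_k|\ge b]/b)_k$, and iterate. Since $\sum_{i\ge0}(1+i)2^{-i}=4$, we obtain (\ref{rip}) with both constants halved. A general $y$ is a convex combination of sign changes of the vector obtained by rounding its moduli up to powers of two. This proves the bound on $P(\cK)$.

Let $Y,\tilde Y\in\cK$, with difference $\Delta$ and midpoint $\bar Y\in\cK$. Then
\[
\xi_{jk}-\tilde\xi_{jk}=(\Delta_j^TP_{jk}\bar Y_k+\Delta_k^TP_{jk}\bar Y_j)/{\rm tr}P_{jk}.
\]
Let $H$ be thin and $\sum_Hx_{jk}^2=1$. Write $x_j$ for the vector of the $x_{jk}$ with $\{j,k\}\in H$. Apply (\ref{rip}) to $\bar Y$ with $y_k=x_{jk}\sqrt{N_{jk}}/{\rm tr}P_{jk}$, for which $\sum_kN_{jk}y_k^2\le16\|x_j\|^2$ and $\sum_k|y_k|\le4\sqrt\rho\,\|x_j\|$. This gives
\[
\sum_Hx_{jk}\sqrt{N_{jk}}\,(\xi_{jk}-\tilde\xi_{jk})\le C\sum_j\|\Delta_j\|\,\|x_j\|\le C\sqrt2\,\|\Delta\|_F .
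\]
So on $\cK$ the function $g$ is $(C/\sqrt t)$-Lipschitz in $Y$. The set $\cK\cap\{g^2\le4Eg^2\}$ has probability at least $1/2$, and Lemma \ref{std}(ii) completes the proof. \eop

\pf{Theorem \ref{main}(ii)} Fix $t$ with $R\le1$, and let $\xi',\xi''$ be the errors in the two halves. We take $C_3\ge2$. The constants $C$ in Steps 1 to 3 do not depend on $C_3$.

\step{Step 1: consequences of sparsity} In any profile, $\sqrt{w_jw_k}\,\la^{1-q}=(R/s)\max(w_j,w_k)$. Call a tested pair {\it large} if $|\si_{jk}|>\la/2$. Using (A2), and $\alpha<\la$ for tested pairs,
\begin{equation}\label{bias}
\sum_{\rm pairs}\sqrt{w_jw_k}\,\la^{1-q}|\si_{jk}|^q\le4R,\qquad\sum_{\rm large}\sqrt{w_jw_k}\,\la\le8R,\qquad\sum_{\rm large}\ell\le8 .
\end{equation}
Since $\beta_k\le w_k$, a large pair has $\la>\alpha\ge r/(R\nu_{jk})=s\la^{1-q}/M_{jk}$. Thus $M_{jk}^{-1}\le2|\si_{jk}|^q/s$, and the large pairs form a thin set.

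\step{Step 2: a union bound} With all sums restricted to layer $\beta$, define
\begin{align*}
g_1^2&=\sum_{\rm large}\frac\alpha\la\,\nu_{jk}\xi_{jk}'^{\,2},\qquad
g_2^2=\max_{H\ \rm thin}\ \sum_{{\rm tested\ in}\ H}\frac{\alpha^2}{\la^2}\,\nu_{jk}(|\xi'_{jk}|-\la/4)_+^2,\\
g_3^2&=\Big(\sum_{H(\om)}z_jz_k\nu_{jk}\alpha\,\xi''_{jk}\Big)^2\Big/\sum_{H(\om)}\nu_{jk}\alpha^2 .
\end{align*}
Set $g_3=0$ if the part of $H(\om)$ in the layer is empty or not thin. These functions depend on $\om$ only through $\om_\beta$. Each satisfies the hypothesis of Lemma \ref{conc}, in the case of $g_3$ conditionally on the first half. By (\ref{load}), (\ref{mom}), (\ref{var}) and $\nu_{jk}\la^2>1$ for tested pairs,
\[
R\beta Eg_1^2\le C\sum_{\rm large}\sqrt{w_jw_k}\,\la,\qquad\beta Eg_2^2\le C\sum\pi\ell,\qquad Eg_3^2\le4 .
\]
Apply Lemma \ref{conc} with $x=h_\beta(\om_\beta)+\log(1/\beta)+M_*$, for all $\beta\le8/M_*$ and all $\om_\beta$. On the events $\cK$ of both halves, and outside a further event of probability $6e^{-tM_*}$,
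\begin{equation}\label{unif}
\sum_\beta\beta\,(g_1^2+g_2^2+g_3^2)\le C\qquad\mbox{for all profiles satisfying (\ref{reg})}.
\end{equation}
Also $\max_k|\xi''_{kk}|\le R$, except with probability $2\sum_ke^{-ctM_k}$. By the definition of $\Lambda$, this is at most $2e^{-tN_*\Phi^2}$ for large $C_1$. Steps 3 and 4 take place on the intersection of these events.

\step{Step 3: $\Si$ belongs to $\cC_t$} Let $\om$ satisfy (\ref{reg}) and let $H\subseteq H(\om)$ be thin. Free pairs have $\ell\le e\pi\ell$, and large pairs are covered by (\ref{bias}). Every other pair of $H$ has $|\xi'_{jk}|>\la/2$, so its term in $\beta g_2^2$ is at least $\ell/16$. Hence
\begin{equation}\label{act}
\sum_H\ell\le C .
\end{equation}

Let $\om$ be admissible. By (\ref{load}), (\ref{unif}) and (\ref{act}),
\[
\Big|\sum_{H(\om)}u_ju_k\xi''_{jk}\Big|\le R\sum_\beta\beta g_3^2+R\sum_{H(\om)}\ell\le CR .
\]
Now take a pair outside $H(\om)$ with $u_ju_k\ne0$. If it is not large, then $|\si_{jk}|\le\la$, and so $|\si_{jk}|\le\la^{1-q}|\si_{jk}|^q$. If it is large, then $|\si_{jk}|\le\la+|\xi'_{jk}|\le2\la+\xi_{jk}'^{\,2}/\la$. By (\ref{bias}), these pairs have
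\[
\sum|u_ju_k\si_{jk}|\le20R+R\sum_\beta\beta g_1^2\le CR .
\]
So $\Si$ satisfies (\ref{slab}) if $C_4$ is large enough.

\step{Step 4: $\cC_t$ is small} Let ${\bf B}\in\cC_t$, and let $\Delta$ be the off-diagonal part of ${\bf B}-\Si$. By Step 3, $|u^T\Delta u|\le4C_4R$ for all admissible profiles. Choose a unit vector $x$ with $|x^T\Delta x|=\|\Delta\|$, and let $\om$ be the profile of Lemma \ref{key} with all signs equal to $1$.

Let $H$ be a maximal thin subset of $H(\om)$, and let $J'$ be the set of $j$ with $\sum_{k:\{j,k\}\in H}M_{jk}^{-1}>C_3-1$. Since $\ell\ge\max(w_j,w_k)/M_{jk}$, (\ref{act}) gives $(C_3-1)\sum_{J'}w_j\le2C$. Fix $C_3$ so that $\sum_{J'}w_j\le1/32$. By maximality, every pair of $H(\om)$ that avoids $J'$ lies in $H$. So every choice of signs that vanishes on $J'$ gives an admissible profile.

Let $x'$ be the restriction of $x$ to $S\setminus J'$. Then $\|x-x'\|\le1/4$, so $|x'^T\Delta x'|\ge\|\Delta\|/2$. The form $u^T\Delta u$ is affine in each coordinate of $u$. Its modulus over the box $|u_k|\le\sqrt{w_k}\,{\bf 1}[k\in S\setminus J']$ is therefore largest at a vertex. The box contains $x'$, so $\|\Delta\|\le8C_4R$ and $\|{\bf B}-\Si\|\le(8C_4+2)R$.

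\step{Step 5: conclusion} If $R>1$, the conclusions of Steps 3 and 4 are trivial, because $\cM$ has diameter at most one. If they hold for all $t'\ge t$, then $\hat t\le t$, so $\tilde\Si\in\cC_t$. Summing over $t'\ge t$ and using $N_*\Phi^2\ge1$,
\[
P\big(\|\tilde\Si-\Si\|>C\sqrt t\,\Phi\big)\le Ce^{-tN_*\Phi^2}+2e^{-2/\rho}.
\]
We have $e^{-2/\rho}\le\min(d^{-2},\rho)$ and $\|\tilde\Si-\Si\|\le1$. Both assertions follow. \eop

\subsection{The lower bound}

The argument refines the row by row mixture method of Cai and Zhou (2012), and ends with an inequality of the type introduced by Brown and Low (1996).

\pf{Theorem \ref{main}(i)} Take $\boldsymbol\mu=0$. We use only that the $N_{jk}$ are upper bounds for the counts. By Lemma \ref{basic}(ii) we may double them until $\Phi\le(16\log d)^{-1/2}$ first holds. It suffices to prove $\cR\ge c\Phi$ under this condition.

\step{Step 1: the term $\Lambda$} For each $m$, at least $m/2$ pairs have $N_{jk}\le N_{(m)}$. Let $a^2=\log(m+1)/(2N_{(m)})$. Choose one such pair uniformly, and perturb $\I/2$ by $a/2$ at the two corresponding entries. The perturbation has norm $a/2$. By Lemma \ref{std}(iv), the likelihood ratios of distinct pairs are uncorrelated. So the likelihood ratio of the mixture has second moment at most $1+2(1-a^2)^{-N_{(m)}}/m\le5$. The triangle and Cauchy--Schwarz inequalities give $a/2\le(1+\sqrt5)\cR$. Hence $\cR\ge c\Lambda$.

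\step{Step 2: pruning a plan} For every $j$ we have $\sum_{k\ne j}e^{-2N_{jk}\Psi^2}\le1$. Otherwise (\ref{row}) would fail with $a_k^2=2\Psi^2$ and numbers $x_k\le e^{-2N_{jk}\Psi^2}$ summing to one.

Take a plan of value at least $3\Psi/4$, and delete the entries with $y_{jk}>16N_{jk}\Psi^2$. By (\ref{entry}) and $N_{jk}\Psi^2\ge1$, each deleted entry of the value matrix is at most
\[
4\Psi e^{1/2-8N_{jk}\Psi^2}\le(\Psi/4)e^{-2N_{jk}\Psi^2}.
\]
The deleted part has row and column sums at most $\Psi/4$, so the value is still at least $\Psi/2$. The remaining entries satisfy
\begin{equation}\label{prune}
a_{jk}\le4\Psi\le1,\qquad\sum_k\ep_kp_{jk}a_{jk}^2\le2\Psi^2,\qquad\sum_jp_{jk}a_{jk}^2\le18\Psi^2 .
\end{equation}
The first bound follows from (\ref{entry}). The second follows from (\ref{row}) with $x_k=\ep_kp_{jk}$, because $y_{jk}\le2\log(e/x_k)$. For the third, (\ref{D}) gives
\[
a_{jk}^2\le D(p_{jk},N_{jk}a_{jk}^2)/N_{jk}+2\min\{a_{jk}^2,\log(e/p_{jk})/N_{jk}\}.
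\]
The first terms sum over $j$ to at most $16\Psi^2$, since $\log(e/\ep_k)\le y_{jk}\le16N_{jk}\Psi^2$. The second terms, weighted by $p_{jk}$, sum to at most $2\Psi^2$, by (\ref{row}) applied to row $k$.

Let $u\ge0$ be a leading unit left singular vector of the value matrix. Averaging over random bipartitions gives disjoint sets $S,T$ with
\[
\sum_{k\in T}\ep_km_k^2\ge\Psi^2/32,\qquad m_k=\sum_{j\in S}u_jp_{jk}a_{jk}.
\]

\step{Step 3: the prior} Let $\delta=1/40$. For $j\in S$ and $k\in T$ draw independently $I_k\sim{\rm Bernoulli}(\ep_k/2)$ and $B_{jk}\sim{\rm Bernoulli}(\delta p_{jk})$, and also $U$ uniform on $[3s/4,s]$. Put $\theta_k=(\delta a_{jk}B_{jk})_{j\in S}$. The {\it cost} of a nonnegative vector is the sum of the $q$th powers of its entries.

Let $\Theta$ be supported on $S\times T$. Its column $k$ is $I_k\theta_k$ if $\theta_k$ has cost at most $s$ and $\|\theta_k\|^2\le34\delta^2\Psi^2$, and is zero otherwise. If $\|\Theta\|>1/2$, let $\Theta^*=0$. Otherwise obtain $\Theta^*$ by erasing the rows of $\Theta$ whose cost exceeds $U$. Then
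\[
\Si=\tfrac12(\I+\Theta^*+\Theta^{*T})\in\cM,\qquad\Si\succeq\I/4 .
\]
The columns of $\Theta$ are independent, and (\ref{prune}) gives $\|E\Theta\Theta^T\|\le3\delta^2\Psi^2$. By Lemma \ref{std}(iii), $E\|\Theta\|^2\le40\delta^2\Psi^2\log d\le5\delta^2/2$.

\step{Step 4: activating one column} Fix $k\in T$. Let ${\cal F}$ be generated by $U$ and the other columns. Let $\Si^0$ be the matrix obtained when $I_k=0$, and let $S^0$ be the set of rows whose cost is then at most $U$. Let $\cE$ be the event, determined by ${\cal F}$ and $\theta_k$, that on setting $I_k=1$ the column passes both checks, $\|\Theta\|\le1/2$, and no row of $S^0$ acquires a cost above $U$. Deleting entries of a nonnegative matrix cannot increase its norm. So on $\cE$, activation changes $\Theta^*$ only by inserting $\vartheta$, the restriction of $\theta_k$ to $S^0$, as column $k$.

Condition on $B_{jk}=1$, and note that this entry has cost at most $1\le s/2$. By Markov's inequality:
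\begin{itemize}\itemsep0pt
\item the rest of the column has cost above $s/2$ with probability at most $2\delta$, and squared norm above $18\delta^2\Psi^2$ with probability at most $\delta$;
\item the rest of row $j$ has cost above $s/4$ with probability at most $4\delta$;
\item with $I_k=1$, we have $\|\Theta\|>1/2$ with probability at most $20\delta^2$.
\end{itemize}
Moreover $U$ has density $4/s$. So the column carries some other row across $U$ with probability at most $(4/s)E\sum_{l\ne j}\theta_{lk}^q\le4\delta$. These probabilities total less than $1/2$. Thus $P(\cE,\,j\in S^0\mid B_{jk}=1)\ge1/2$, and
\begin{equation}\label{palm}
E\big[u^T\vartheta\,{\bf 1}_\cE\big]\ge\delta^2m_k/2 .
\end{equation}

\step{Step 5: the second moment} Condition on ${\cal F}$. Let $\cL_\vartheta$ be the likelihood ratio of the data against $\Si^0$, and let $\bar\cL$ be the average of ${\bf 1}_\cE\cL_\vartheta$ over $\theta_k$. By Lemma \ref{std}(iv), with $\theta,\theta'$ independent copies of $\theta_k$,
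\[
E_0\bar\cL^2=E\Big[{\bf 1}_\cE{\bf 1}_{\cE'}\prod_{i:\,k\in A_i}(1-\theta^TQ_i\theta')^{-1}\Big].
\]
Here $0\preceq Q_i\preceq2P_i$, and $P_i$ is the coordinate projection on $A_i\cap S$. Expand the geometric series. Each term has the form $m^T(Q_{i_1}\otimes\cdots\otimes Q_{i_l})m$ with $m=E[{\bf 1}_\cE\theta^{\otimes l}]$. It can only increase when each $Q_i$ is replaced by $2P_i$. On $\cE\cap\cE'$ we have $0\le2\theta^TP_i\theta'\le1/2$, and $(1-x)^{-1}\le e^{2x}$ in that range. So
\[
E_0\bar\cL^2\le E\exp\Big(4\sum_jN_{jk}\theta_j\theta'_j\Big)=\exp\sum_{j\in S}D(\delta p_{jk},4\delta^2N_{jk}a_{jk}^2)\le e/\ep_k .
\]

\step{Step 6: conclusion} For an estimator ${\bf B}$ put $\hat\varphi_k=\sum_{j\in S}u_jb_{jk}$ and $\varphi_k=\sum_{j\in S}u_j\si_{jk}$. Then $\varphi_k=0$ if $I_k=0$, and $\varphi_k=u^T\vartheta/2$ on $\cE\cap\{I_k=1\}$. By (\ref{palm}), Step 5 and the Cauchy--Schwarz inequality,
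\[
\frac{\delta^2m_k}4\le E\big[(\hat\varphi_k-\varphi_k)^2\mid I_k=1\big]^{1/2}+\sqrt{\frac e{\ep_k}}\;E\big[\hat\varphi_k^2\mid I_k=0\big]^{1/2}\le4\sqrt{\frac{E(\hat\varphi_k-\varphi_k)^2}{\ep_k}} .
\]
The Bayes risk is therefore at least $\sum_{k\in T}E(\hat\varphi_k-\varphi_k)^2\ge c\sum_{k\in T}\ep_km_k^2\ge c\Psi^2/32$. \eop

\subsection{Nested patterns}

\pf{Theorem \ref{nest}} By Lemma \ref{basic}(iii) and Theorem \ref{main}, $\cR\asymp\Phi$. Since $\Lambda^2\le F(1)/n_1$, it is enough to prove both bounds for $\Psi$.

\step{Upper bound} By the triangle inequality, consider a plan supported on $m_{i-1}<j\wedge k\le m_i$. Write $m=m_i$, $N=n_{m_{i-1}+1}$ and $D_{jk}=D(p_{jk},Na_{jk}^2)$. At the price of $N^{-1/2}$ we delete the entries with $y_{jk}>L_0$. Then $\sum_jD_{jk}\le L_0$ for all $k$. From $e^D-1\le De^D$,
\begin{equation}\label{inv}
Na_{jk}^2\le D_{jk}+\log(1+D_{jk}/p_{jk}^2).
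\end{equation}

For the entries with $j\le m$, Jensen's inequality gives
\[
N\sum_{j\le m}p_{jk}a_{jk}^2\le L_0+2\sum_{j\le m}p_{jk}\log\Big(1+\frac{\sqrt{D_{jk}}}{p_{jk}}\Big)\le L_0+2s\log\Big(1+\frac{\sqrt{mL_0}}s\Big).
\]
By (\ref{cs}), this part has squared value at most $CF(m)/N$.

The other entries have $k\le m$. With $x=m/s^2$, (\ref{inv}) and the concavity of the logarithm give
\[
\sqrt N\,p_{jk}a_{jk}\le p_{jk}\sqrt{D_{jk}}+p_{jk}\sqrt{\log(1+x)}+\sqrt{D_{jk}/(1+x)} .
\]
Multiply column $k$ by $\sqrt{\ep_k}$. As in (\ref{cs}), the first two matrices have squared norms at most $sL_0$ and $s^2\log(1+x)$. The third has squared Frobenius norm at most $m/(1+x)\le s^2\log(1+x)$. All three bounds are at most $CF(m)$.

\step{Lower bound} Since $F(\lfloor d^{3/4}\rfloor)\asymp F(d)$, we may assume $m\le d^{3/4}$. Then $d-m\ge0.4d$, because $d\ge s^3\ge8$. Let $L=\log(ed^{1/4})$. Taking $j=1$ and $x_k=s/d$ in (\ref{row}) gives $\Psi^2\ge csL/n_m$, which suffices if $m\le L$.

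If $m>L$, use the plan that is constant on $\{j\le m<k\}$, with
\[
p=\min\big(\sqrt{L/m},\,s/m\big),\qquad\ep=\frac s{pd}\le d^{-1/4},\qquad n_ma^2=\log\Big(1+\frac L{mp^2}\Big).
\]
It satisfies (\ref{plan}). Its squared value is $\ep(d-m)mp^2a^2\ge cs^2\log(1+\sqrt{mL}/s)/n_m$. \eop

\pf{Theorem \ref{sep}} The first assertion is a case of (\ref{two}). Let ${\bf B}$ be entrywise, with maximal mean squared error $\varrho^2$. Let $S$ be the set of rare taxa, and let $E_0$ refer to $\Si=\I/2$. Each row has $\sum_{k\ne j}E_0b_{jk}^2\le\varrho^2$. So some set $T$ of $s$ common taxa has
\[
\sum_{S\times T}E_0b_{jk}^2\le s^2\varrho^2/(d-s).
\]
Let $a^2=\log d/(6N)$, and let $E_1$ refer to $\frac12\{\I+a({\bf 1}_S{\bf 1}_T^T+{\bf 1}_T{\bf 1}_S^T)\}\in\cM$. The likelihood ratio for the data of one pair in $S\times T$ has second moment $(1-a^2)^{-N}\le d^{1/3}$. Thus $|E_1b_{jk}|\le d^{1/6}(E_0b_{jk}^2)^{1/2}$, and
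\[
\varrho\ge\frac1s\sum_{S\times T}\Big(\frac a2-E_1b_{jk}\Big)\ge\frac{sa}2-\frac{d^{1/6}s\varrho}{\sqrt{d-s}}\ge\frac{sa}2-\sqrt2\,\varrho .
\]
Hence $\varrho\ge csa$. \eop

\section*{References}
\begin{enumerate}\itemsep-0.02in
\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} {\bf 6}, 170--176.
\item Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. {\it Annals of Statistics} {\bf 36}, 2577--2604.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Annals of Statistics} {\bf 24}, 2524--2535.
\item Cai, T.T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. {\it J. Multivariate Anal.} {\bf 150}, 55--74.
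\item Cai, T.T. and Zhou, H.H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. {\it Annals of Statistics} {\bf 40}, 2389--2420.
\item Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
\item Collier, O., Comminges, L. and Tsybakov, A.B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. {\it Annals of Statistics} {\bf 45}, 923--958.
\item Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. {\it J. Mach. Learn. Res.} {\bf 17}.
\item Kaul, A., Davidov, O. and Peddada, S.D. (2016). Analysis of high dimensional compositional data containing structural zeros with applications to microbiome data. arXiv:1605.06193.
\item Lata{\l}a, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. {\it Invent. Math.} {\bf 214}, 1031--1080.
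\item Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. {\it Bernoulli} {\bf 20}, 1029--1058.
\item Park, S., Wang, X. and Lim, J. (2021). Estimating high-dimensional covariance and precision matrices under general missing dependence. {\it Electron. J. Statist.} {\bf 15}. arXiv:2006.04632.
\item Pavez, E. and Ortega, A. (2021). Covariance matrix estimation with non uniform and data dependent missing observations. {\it IEEE Trans. Inform. Theory} {\bf 67}. arXiv:1910.00667.
\item Rothman, A., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. {\it J. Amer. Statist. Assoc.} {\bf 104}, 177--186.
\item Samotij, W. (2015). Counting independent sets in graphs. {\it European J. Combin.} {\bf 48}, 5--18.
\item Talagrand, M. (2021). {\it Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer.
\item Tropp, J.A. (2015). An introduction to matrix concentration inequalities. {\it Found. Trends Mach. Learn.} {\bf 8}, 1--230.
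\end{enumerate}

\end{document}
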